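# A CRITERION FOR THE CONSISTENCY OF SCORE FUNCTION RULES IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sellke (1986) conjectured that a score function rule is consistent in quantal response problems as soon as its scores are strictly increasing at the origin. The conjecture is shown to be false, and, under a mild growth restriction, a necessary and sufficient condition for the consistency of such a rule is obtained. The conjecture is shown to be true for every monotone response curve. Among curves with monotone tails, those for which it holds are identified exactly.

## 1. Introduction and Summary

Fix $0<p<1$. An experiment performed at level $x\in\mathbb R$ yields a response $Y\in\{0,1\}$, and $M(x)=P\{Y=1\mid x\}$ is unknown. Levels $x_1,x_2,\ldots$ are selected one at a time, with the aim of approaching a point $\theta$ at which $M$ crosses $p$. The customary assumptions on the response curve are

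$$M(\theta)=p,\qquad (x-\theta)\{M(x)-p\}\ge 0\quad\text{for all }x, \tag{1.1}$$

$$\inf_{\delta\le|x-\theta|\le1/\delta}|M(x)-p|>0\quad\text{for all }0<\delta<1. \tag{1.2}$$

The procedure of Robbins and Monro (1951) corrects $x_n$ by a multiple of $(Y_n-p)/n$. Wu (1985, 1986) proposed instead to refit a parametric model by maximum likelihood after each observation, and to experiment next at the fitted root. Sellke (1986) placed the nonadaptive versions of both methods in a single class, the *score function rules*. Such a rule takes $x_{n+1}$ to be the point at which

$$S^{(0)}(t)+\sum_{i=1}^n f(t-x_i,Y_i)$$

changes sign. Here $S^{(0)}$ is strictly increasing, $f(\cdot,y)$ is nondecreasing, and $f(0,y)=y-p$.

Call a rule *convergent* if $x_n$ has a finite limit almost surely whenever (1.1) holds. Call it *consistent* if $x_n\to\theta$ almost surely whenever (1.1) and (1.2) hold. Sellke's Theorem 1 says that a rule has both properties if $f(\cdot,0)$ and $f(\cdot,1)$ have positive one-sided derivatives at $0$. He conjectured that strict increase at $0$ is enough for consistency. Rules satisfying this weaker hypothesis will be called *strict*.

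Later work has concentrated on particular parametric models. Ying and Wu (1997) proved consistency and asymptotic normality of maximum likelihood recursion for location models including the logistic, Poisson, gamma and inverse Gaussian. They also showed that a truncated recursion converges under misspecification, and obtained results for location-scale models. Chang and Ying (2009) treated logistic item response models. The scores of these models are smooth with nonzero slope, and we know of no earlier result that decides the conjecture.

It turns out that a strict rule can fail when its scores are very much flatter on one side of the origin than on the other. Put

$$h(t)=\max_{y=0,1}|f(t,y)-f(0,y)|,\qquad \Lambda(t)=\log^+\log^+\frac1{h(t)},$$

and consider

$$J=\int_0^1\{\Lambda(t)-\Lambda(-t)\}\,dt. \tag{1.3}$$

We show that whenever this Lebesgue integral exists in $[-\infty,\infty]$, **a strict rule is consistent if and only if $J$ is finite**, and that the same condition is equivalent to convergence. Under Sellke's hypothesis $h(t)\ge c|t|$ near $0$, so his Theorem 1 is included. So is every strict rule with $h(t)\ge\exp\{-\exp(|t|^{-\alpha})\}$ near $0$ for some $\alpha<1$, and every strict rule with $h$ even, however flat. On the other hand, $J$ is infinite for certain bounded, smooth, strictly increasing scores, and these refute the conjecture.

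Section 2 associates an explicit drift function $D$ with each strict rule. Section 3 proves, under a growth restriction, that $x_n-D(\log\log n)$ converges when $M\equiv p$. Section 4 derives the criterion just described. It also gives a necessary and sufficient condition in terms of $D$ which applies, under the same growth restriction, whether or not (1.3) exists. Section 5 shows that every strict rule finds $\theta$ unless $M$ approaches $p$ at infinity at a faster than doubly exponential rate, and that this rate is sharp.

Two ideas are borrowed. Lemma 2 adapts the "Zeno" iteration in Lemma 1 of Sellke (1986). The argument excluding an incorrect finite limit is that of Wu (1985, 1986), in the form given by Sellke. We also note that integrability of an iterated logarithm is the hypothesis in the theorem of Levinson (1940) on normal families of analytic functions. The proof of that theorem by Domar (1958), described in Logunov (2014), likewise sums a sequence of shrinking steps. No result from that theory is used here.

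## 2. Strict Rules and Their Drift Functions

We use Sellke's definition. The functions $f(\cdot,0)$ and $f(\cdot,1)$ are nondecreasing, are continuous at $0$, and satisfy $f(0,y)=y-p$. The function $S^{(0)}$ is strictly increasing and takes both signs. We require $S^{(0)}(\infty)=\infty$ if $f(\infty,0)<0$, and $S^{(0)}(-\infty)=-\infty$ if $f(-\infty,1)>0$. The recursion is

$$x_{n+1}=\inf\{t:S^{(n)}(t)\ge0\},\qquad S^{(n+1)}(t)=S^{(n)}(t)+f(t-x_{n+1},Y_{n+1}). \tag{2.1}$$

Each $S^{(n)}$ is strictly increasing, each level is finite, and

$$t>x_{n+1}\ \Rightarrow\ S^{(n)}(t)>0,\qquad\qquad S^{(n)}(t)\ge0\ \Rightarrow\ x_{n+1}\le t. \tag{2.2}$$

We take $S^{(0)}$ to be nonrandom. A random initial score can be handled by conditioning on it.

Write $g(t,y)=f(t,y)-f(0,y)$, so that $h(t)=\max_y|g(t,y)|$. The rule is *strict* if $t\,g(t,y)>0$ for $t\ne0$ and $y=0,1$. **All rules below are strict.** A rule is *moderate* if

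$$\log^+\log^+\{|S^{(0)}(t)|+h(t)\}=o(|t|)\qquad\text{as }|t|\to\infty. \tag{2.3}$$

The Robbins–Monro, logit and probit rules are moderate. Throughout,

$$s_n=\log\log n\quad(n\ge3),\qquad \ell=\log2.$$

For a moderate rule and fixed $K$, the supremum of $1+|S^{(0)}(t)|+h(t)$ over $|t|\le Ks_n$ is $n^{o(1)}$.

For $s\in\mathbb R$ define

$$\eta_\pm(s)=\sup\{t\in[0,1]:h(\pm t)\le\exp(-e^s)\}. \tag{2.4}$$

These functions are positive and nonincreasing, and they tend to $0$ as $s\to\infty$. Next let

$$v_\pm(s)=\inf_{r\ge0}\frac{\{\eta_\pm(s-r)-\eta_\mp(s)\}^+}{1-e^{-r}/2},\qquad v=v_+-v_-. \tag{2.5}$$

The *drift function* of the rule is

$$D(s)=\frac1\ell\int_0^s v(u)\,du. \tag{2.6}$$

Monotonicity of $\eta_\pm$ and the choice $r=0$ give

$$(\eta_\pm-\eta_\mp)^+\le v_\pm\le2(\eta_\pm-\eta_\mp)^+\le2. \tag{2.7}$$

In particular $v(s)\to0$. For $1\le c\le2$, the expression $c(a-b)^++2b$ is nondecreasing in both $a$ and $b$. Hence

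$$v_++2\eta_-\quad\text{and}\quad v_-+2\eta_+\quad\text{are nonincreasing}. \tag{2.8}$$

This also shows that $v$ is measurable.

Here is a heuristic explanation of (2.6). When $M\equiv p$, the score is a random walk of size $\sqrt n$ plus restoring terms. A group of $n$ observations near one point keeps later levels within about $\eta_+(s_n)$ above that point and $\eta_-(s_n)$ below it. The group loses its hold when the walk reaches size $n$. This happens near time $n^2$, when $s_n$ has advanced by $\ell$.

Now suppose that the highest recent levels are near $u$. When the walk is positive, observations accumulate near $u-\eta_-$, and these permit later levels up to $u-\eta_-+\eta_+$. The sequence should therefore move at speed roughly $(\eta_+-\eta_-)/\ell$ on the scale of $s_n$. The infimum in (2.5) accounts for the gradual weakening of an old group.

Two conventions will be used in the proofs. First, we realize the responses as

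$$Y_n=I\{U_n\le M(x_n)\},$$

where $U_1,U_2,\ldots$ are independent and uniform on $(0,1)$. Second, the substitutions

$$x\mapsto-x,\quad Y\mapsto1-Y,\quad p\mapsto1-p,\quad f(t,y)\mapsto-f(-t,1-y),\quad S^{(0)}(t)\mapsto-S^{(0)}(-t)$$

produce another strict rule. They preserve (1.1), (1.2) and (2.3), interchange $\eta_+$ and $\eta_-$, and change the sign of $D$. We refer to this symmetry as *reflection*.

## 3. Drift of Strict Rules under a Flat Response Curve

**Theorem 1.** *If the rule is moderate and $M\equiv p$, then $x_n-D(\log\log n)$ converges almost surely to a finite limit.*

Most of the work lies in an upper bound for $x_n$, the lower bound being its reflection. The upper bound, Lemma 3, is deterministic. It needs only that the responses dominate a sufficiently regular sequence of coin tosses, so it will also apply to other response curves.

For a sequence $B=(B_i)$ of zeros and ones, let $W_n=\sum_{i\le n}(B_i-p)$. Call $k$ *high* if $W_k\ge\sqrt k$. Call $B$ *typical* if

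$$|W_n-W_k|\le\sqrt{n-k}\,\log n\quad\text{for all large }n\text{ and all }0\le k<n, \tag{3.1}$$

and if for every large $\tau$ there is a high $k$ with

$$\tau\le s_k<s_{2k}\le\tau+e^{-\tau/2}. \tag{3.2}$$

**Lemma 1.** *An i.i.d. Bernoulli$(p)$ sequence is almost surely typical.*

**Proof of Lemma 1**

Hoeffding's inequality (see the Appendix) and the Borel–Cantelli lemma give (3.1).

Let $k_j=(j!)^3$ and $A_j=\{W_{k_j}-W_{k_{j-1}}\ge2\sqrt{k_j}\}$. These events are independent, and by the central limit theorem their probabilities have a positive limit. By Borel–Cantelli, almost surely for all large $j$ some $A_i$ with $j\le i\le j+\log^2j$ occurs. For large $i$, (3.1) gives

$$|W_{k_{i-1}}|\le i^{-3/2}\sqrt{k_i}\cdot3i\log i\le\sqrt{k_i},$$

so $k_i$ is high on $A_i$.

Given a large $\tau$, take the least $j$ with $s_{k_j}\ge\tau$, and take $i$ as above. Then $j=O(e^\tau)$ and

$$\log(2k_i)\le\log k_{j-1}+O(\log^3j)\le e^\tau+O(\tau^3).$$

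This implies (3.2). ∎

A *run over $B$ from $m$ to $N$*, where $3\le m\le N\le\infty$, is a segment of the recursion (2.1) with the following properties. It starts from an arbitrary strictly increasing function $S^{(m)}$, it uses responses $Y_i\ge B_i$ for $m<i\le N$, and its levels $x_n$, $m<n\le N+1$, are finite.

In Lemmas 2 and 3, $B$ is a fixed typical sequence. The threshold $m_0$ may depend on $B$, on $f$, and on the quantities named before it in the statement. It does not depend on the run. Write $\gamma(\delta)=\min_y g(\delta,y)$, which is positive for $\delta>0$.

**Lemma 2.** *Given $c,\delta>0$, there is an $m_0$ such that every run with $m\ge m_0$ has the following properties.*

*(a) If $S^{(m)}(L)\ge cm$, then $x_n\le L+\delta(s_n-s_m)$ for $m<n\le N+1$.*

*(b) If $2m\le N$, then $S^{(2m)}(\delta+\max_{m<i\le2m}x_i)\ge\gamma(\delta)m/2$.*

**Proof of Lemma 2**

For (a) we may decrease $c$ so that $c\le\gamma(\delta/4)/2$. Suppose that $m\le j\le N$ and $S^{(j)}(t)\ge cj$, and let $j'=\lfloor j^{3/2}\rfloor$. When $x_i\le t$ we have $f(t-x_i,Y_i)\ge B_i-p$. So induction on $n$, with (2.2) and (3.1), gives

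$$S^{(n)}(t)\ge cj-\sqrt{j'}\log j'>0,\qquad x_{n+1}\le t,\qquad j\le n\le\min(j',N).$$

If $j'\le N$, it follows that

$$S^{(j')}(t+\delta/4)\ge-\sqrt{j'}\log j'+(j'-j)\gamma(\delta/4)\ge cj'.$$

The step can therefore be repeated along $j_0=m$, $j_{q+1}=\lfloor j_q^{3/2}\rfloor\ge j_q^{4/3}$. For $j_q<n\le\min(j_{q+1},N+1)$ we obtain $x_n\le L+q\delta/4$, while $s_n-s_m\ge q\log(4/3)\ge q/4$. This proves (a).

At the point in (b), $S^{(m)}$ is positive by (2.2). The next $m$ observations add at least $m\gamma(\delta)-\sqrt m\log2m$. ∎

To replace the slope $\delta$ in Lemma 2 by the exact drift, we need an integrable allowance for errors. Let

$$Q(s)=\{v_+(s)+2\eta_-(s)\}+\{v_-(s)+2\eta_+(s)\}+2\eta_+(s)+2\eta_-(s)+2e^{-s/4},$$

and let $\omega(s)=Q(s-2)-Q(s)$. All five terms of $Q$ are nonincreasing, by (2.8). Each of $v$, $v_+$, $\eta_+$, $\eta_-$ is a linear combination of them with coefficients in $[-1,1]$. Thus

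$$v,\ v_+,\ \eta_\pm\text{ vary by at most }\omega(s)\text{ on }[s-2,s],\qquad e^{-s/4}\le\omega(s)\to0. \tag{3.3}$$

Put

$$R(s)=\frac{20}\ell\int_0^s\{Q(u-2)-Q(u+1)\}\,du.$$

The integral is at most $3Q(-2)$, so $R$ increases to a finite limit $R(\infty)$.

Call $z:[0,\infty)\to\mathbb R$ a *barrier* if $z-D-R$ is nondecreasing and, for all large $s$,

$$h\big(-1-\{z(\sigma)-z(s)\}^+\big)\le\exp(e^{s/4}),\qquad0\le\sigma\le s. \tag{3.4}$$

Condition (3.4) is automatic if $z$ is bounded. For a moderate rule it holds with $z=D+R$, since $|D(s)|\le2s/\ell$.

The integrand defining $R$ is at least $\omega(s)$ on $[s-1,s]$. So by (3.3) every barrier satisfies

$$z(s)-z(s-u)\ge\frac u\ell\{v(s)+19\omega(s)\},\qquad0\le u\le1\le s. \tag{3.5}$$

**Lemma 3.** *Given a barrier $z$ and $\delta>0$, there is an $m_0$ such that the following holds for every run with $m\ge m_0$ and every real $C$. Put $z_n=C+z(s_n)$, and suppose that*

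$$x_n\le z_n\quad\text{for }m<n\le\min(m^8,N+1), \tag{3.6}$$

$$S^{(m)}(z_n-\delta)\ge-n^{1/3}\quad\text{for all }n\ge m^4. \tag{3.7}$$

*Then $x_n\le z_n$ for $m<n\le N+1$.*

The proof follows the picture in Section 2. Observations lying under the barrier cannot hold the sequence up against a large positive value of the walk. Consequently, after each high time, a block of observations is taken some distance below the barrier. A suitably chosen block then prevents the next level from crossing it.

**Proof of Lemma 3**

All estimates are for $m_0$ sufficiently large. Assume that $m^8\le n\le N$ and that $x_i\le z_i$ for $m<i\le n$. By (2.2) and induction, it suffices to prove that $S^{(n)}(z_{n+1})>0$. Define

$$\mu(s)=\min\{\eta_-(s),\ \eta_+(s-1)+e^{-s/4}\}.$$

This function is nonincreasing, takes values in $(0,1]$, and tends to $0$. By (3.3), $\mu(s)\le\eta_+(s)+2\omega(s)$.

*Step 1.* Let $m^4\le j\le n+1$, $s=s_j$, and $t>z_j-\mu(s)$. We claim that

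$$\sum_{m<i<j,\ x_i>t}h(t-x_i)\le\sqrt j/8. \tag{3.8}$$

For every term of this sum, $0<x_i-t<z_i-z_j+\mu(s)$. By (3.4), the terms with $\log i\le e^s/2-e^{s/2}$ contribute at most $\sqrt j\exp(-e^{s/2}+e^{s/4})$, which is $o(\sqrt j)$.

For any other term, $u=s-s_i$ satisfies $0<u\le\ell+3e^{-s/2}<1$. Let $\lambda$ be the point of $[\frac12,\,1-\frac12e^{-s/2}]$ nearest to $u/\ell$. Write $\lambda=1-e^{-r}/2$, where $0\le r\le s/2$. Then $u/\ell\le\lambda+5e^{-s/2}$. Moreover,

$$\log i\le(e^s+e^{s-r})/2. \tag{3.9}$$

This is obvious if $r=0$. If $r>0$, then $u\ge\lambda\ell$, so $\log i\le e^s2^{-\lambda}$, and (3.9) follows from $2^a\le1+a$ for $0\le a\le1$.

We next check that

$$z_i-z_j+\mu(s)\le\eta_-(s-r). \tag{3.10}$$

By (3.5), $z_i-z_j\le(u/\ell)\{v_-(s)-19\omega(s)\}$. If $v_-(s)\le19\omega(s)$, then (3.10) follows from $\mu(s)\le\eta_-(s)\le\eta_-(s-r)$. Otherwise $v_-(s)>0$, and (2.5) gives $\lambda v_-(s)\le\eta_-(s-r)-\eta_+(s)$. In that case

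$$z_i-z_j+\mu(s)\le\lambda v_-(s)-9\omega(s)+10e^{-s/2}+\eta_+(s)+2\omega(s)\le\eta_-(s-r).$$

Thus $0<x_i-t<\eta_-(s-r)$, and (2.4) and (3.9) yield

$$h(t-x_i)\le\exp(-e^{s-r})\le\frac{\sqrt j}{i}\exp(-e^{s/2}/2).$$

Since $\sum_{i<j}1/i\le1+e^s$, these terms also contribute $o(\sqrt j)$. This proves (3.8).

If $x_i>t$, then $f(t-x_i,Y_i)\ge B_i-p-h(t-x_i)$. If $x_i\le t$, then considering the cases $Y_i=B_i$ and $Y_i>B_i$ separately gives

$$f(t-x_i,Y_i)\ge B_i-p+\min\{1,g(t-x_i,B_i)\}.$$

Also $S^{(m)}(t)\ge-j^{1/3}$ by (3.7), and $|W_m|\le m\le j^{1/4}$. Together with (3.8), these bounds show that

$$S^{(j-1)}(t)\ge W_{j-1}-\frac{\sqrt j}4+\sum_{m<i<j,\ x_i\le t}\min\{1,g(t-x_i,B_i)\}. \tag{3.11}$$

The terms of the last sum are nonnegative.

*Step 2.* Let $k$ be high, with $m^4\le k\le n/2$, and let

$$I_k=\{i:k<i\le k+k(\log k)^{-3}\}.$$

For $i\in I_k$, (3.1) gives $W_{i-1}\ge\sqrt k/2>\sqrt i/4$. So (3.11), with $j=i$, shows that $S^{(i-1)}(t)>0$ for all $t>z_i-\mu(s_i)$. Hence

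$$x_i\le z_i-\mu(s_i),\qquad i\in I_k. \tag{3.12}$$

By (3.1) again, each of the values $0$ and $1$ occurs at least $k(\log k)^{-4}$ times among the $B_i$, $i\in I_k$.

*Step 3.* Now let $s=s_{n+1}$ and $\omega=\omega(s)$. We shall find a high $k\le n/2$ and a number $\sigma\ge s/2$ such that

$$z_{n+1}-z_i+\mu(s)>\eta_+(\sigma)\quad\text{for }i\in I_k, \tag{3.13}$$

$$\log k-e^\sigma\ge e^s/2+e^{s/2}. \tag{3.14}$$

In each of the two cases below, $k$ comes from (3.2) with some $\tau\ge s-1$. Thus $\tau\le s_k<s_{2k}\le\tau+2e^{-s/2}$. In both cases the last quantity is less than $s$, so $2k\le n$.

Suppose first that $\mu(s)=\eta_+(s-1)+e^{-s/4}$. Take $\sigma=s-1$ and $\tau=s-3e^{-s/2}$. For $i\in I_k$, (3.5) gives

$$z_{n+1}-z_i\ge-6e^{-s/2}/\ell>-e^{-s/4},$$

which is (3.13). Inequality (3.14) holds because $\log k\ge e^s(1-3e^{-s/2})$ and $1-e^{-1}>1/2$.

Suppose next that $\mu(s)=\eta_-(s)$. Then $\eta_-(s)\le\eta_+(s)+2\omega$, so $v_-(s)\le4\omega$ by (2.7). Choose $r'\ge0$ for which the quotient defining $v_+(s-2)$ is within $\omega$ of its infimum. Put $r=\min(r',s/3)$ and $\lambda=1-e^{-r}/2$. Replacing $r'$ by $r$ does not increase $\eta_+(s-2-r')$, and it changes the denominator in (2.5) by at most $e^{-s/3}/2$. Therefore, using (3.3),

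$$\eta_+(s-2-r)\le\eta_-(s-2)+\lambda v_+(s-2)+2\omega\le\mu(s)+\lambda v_+(s)+4\omega.$$

Take $\sigma=s-2-r$ and $\tau=s-\lambda\ell$. For $i\in I_k$ we have $\lambda\ell-2e^{-s/2}\le s-s_i\le\ell$. So (3.5) gives

$$z_{n+1}-z_i\ge(\lambda-3e^{-s/2})\{v_+(s)+15\omega\}>\lambda v_+(s)+4\omega,$$

and (3.13) follows. Finally, $\log k\ge e^s2^{-\lambda}\ge e^s/2+(\ell/4)e^{s-r}$. Since $\ell/4-e^{-2}>1/30$, we obtain

$$\log k-e^\sigma\ge e^s/2+e^{2s/3}/30,$$

which implies (3.14).

*Step 4.* By (3.14), $k\ge\sqrt n\ge m^4$, so Step 2 applies. Since $\mu(s_i)\ge\mu(s)$ for $i\in I_k$, (3.12) and (3.13) show that

$$d=\min_{i\in I_k}(z_{n+1}-x_i)>\eta_+(\sigma).$$

As $\eta_+(\sigma)<1$, it follows from (2.4) that $g(d,y)>\exp(-e^\sigma)$ for at least one value of $y$. That value occurs at least $k(\log k)^{-4}$ times among the $B_i$, $i\in I_k$. Apply (3.11) with $j=n+1$ and $t=z_{n+1}$, and use (3.1) and (3.14). The result is

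$$S^{(n)}(z_{n+1})\ge\sqrt{n+1}\,\Big\{-e^s-\tfrac14+\exp(e^{s/2}-4s)\Big\}>0.\qquad∎$$

**Corollary 1.** *Suppose that the rule is moderate or that $D$ is bounded on $[0,\infty)$. Then $x_n-D(s_n)$ is bounded above, almost surely on the event that $M(x_n)\ge p$ for all large $n$.*

**Proof of Corollary 1**

The sequence $B_i=I\{U_i\le p\}$ is almost surely typical, and $z=D+R$ is a barrier. Take $\delta=1$ in Lemma 3. On the event in question, fix $m\ge m_0$ so large that the steps after $m$ form an infinite run over $B$.

Under either hypothesis, $S^{(m)}(z(s_n)-1)\ge-n^{o(1)}$ as $n\to\infty$. Thus there is an $n_1$ such that the inequality in (3.7) holds for all $n\ge n_1$ and all $C\ge0$. The finitely many remaining inequalities in (3.6) and (3.7) hold for large $C$. Lemma 3 now gives $x_n-D(s_n)\le C+R(\infty)$ for $n>m$. ∎

One more fact is needed. An observation taken in or near an interval makes the score steeper across that interval.

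**Lemma 4.** *For each $d>0$ there are $c,\rho>0$ such that*

$$f(b-x,y)-f(a-x,y)\ge c,\qquad y=0,1,$$

*whenever $b-a\ge d$ and $a-\rho\le x\le b+\rho$.*

**Proof of Lemma 4**

Let $2c$ be the least of the four numbers $|g(\pm d/2,y)|$, and choose $\rho$ with $h(\pm\rho)\le c$. If $x\le(a+b)/2$, then $g(b-x,y)\ge2c$ and $g(a-x,y)\le c$. Otherwise $g(b-x,y)\ge-c$ and $g(a-x,y)\le-2c$. ∎

**Proof of Theorem 1**

Here every final segment of the process is a run over the almost surely typical sequence $B_i=Y_i$. By Corollary 1 and reflection, $X_n=x_n-D(s_n)$ is almost surely bounded. Let $\overline X$ and $\underline X$ be its upper and lower limits. Since $v\to0$, we have $D(s_n)-D(s_m)\to0$ as $m\to\infty$, uniformly for $m\le n\le m^8$.

We first show that, given $c,\delta>0$, for all large $m$ and every $L$,

$$S^{(m)}(L)\ge cm\quad\Rightarrow\quad\overline X\le L-D(s_m)+\delta. \tag{3.15}$$

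We apply Lemma 3 with $z=D+R$, with $1$ in place of its $\delta$, and with $C=L-D(s_m)-R(\infty)+\delta$. Uniformly for $m<n\le m^8$ we have $z_n=L+\delta+o(1)$. On the same range Lemma 2(a), used with $\delta/5$, gives $x_n\le L+\delta/2$. So (3.6) holds.

Since $L\ge x_{m+1}$, the constant $C$ is bounded below uniformly in $m$ and $L$. Hence there is a $K$, not depending on $m$ or $L$, such that $z_n-1\ge-Ks_n$ and $|x_i|\le Ks_n$ whenever $i\le m$ and $n\ge m^4$. By (2.3),

$$S^{(m)}(z_n-1)\ge-|S^{(0)}(-Ks_n)|-m\{1+h(-2Ks_n)\}\ge-n^{1/3}.$$

So (3.7) holds as well. Lemma 3 gives $X_n\le C+R(\infty)$ for all $n>m$, which proves (3.15).

Lemma 2(b) and (3.15) imply that $\max_{m<i\le2m}X_i\ge\overline X-2\delta-o(1)$ for every $\delta>0$. With reflection, this shows that almost surely

$$\max_{m<i\le2m}X_i\to\overline X,\qquad\min_{m<i\le2m}X_i\to\underline X. \tag{3.16}$$

Suppose that $d=(\overline X-\underline X)/2>0$. Take $c,\rho$ from Lemma 4, let $\delta=\min(\rho,d)/2$, and set

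$$a=D(s_m)+\underline X+\delta,\qquad b=D(s_m)+\overline X-\delta.$$

Then $b-a\ge d$. For large $m$, all of $x_{m+1},\ldots,x_{2m}$ lie in $[a-\rho,b+\rho]$, and by (3.16) there is a $j\in[2m,4m)$ with $x_{j+1}<a$. Therefore

$$S^{(j)}(b)\ge S^{(j)}(a)+cm\ge cj/4.$$

Now (3.15), used with $c/4$ and $\delta/2$, gives $\overline X\le\overline X-\delta/2+o(1)$. This is impossible, so $\overline X=\underline X$. ∎

## 4. Necessary and Sufficient Conditions for Consistency

Let

$$J_\pm=\int_0^1\{\Lambda(\pm t)-\Lambda(\mp t)\}^+\,dt.$$

The integral (1.3) exists precisely when at least one of $J_+,J_-$ is finite, and then $J=J_+-J_-$.

**Theorem 2.** *Consider any strict score function rule.*

*(a) If $D(s)$ has a finite limit as $s\to\infty$, the rule is convergent and consistent.*

*(b) If $J$ exists in $[-\infty,\infty]$, then convergence of the rule, consistency of the rule, and finiteness of $J$ are equivalent.*

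*(c) If the rule is moderate, then it is convergent if and only if $D(s)$ has a finite limit, and it is consistent if and only if*

$$\liminf_{s\to\infty}|D(s)|<\infty.$$

*Whenever the rule is inconsistent in (b) or (c), there is for each $\theta$ and each $\varepsilon>0$ a continuous $M$ satisfying (1.1) and (1.2) for which $P\{|x_n|\to\infty\}\ge1-\varepsilon$.*

**Remark 1.** Let $\alpha>0$, $S^{(0)}(t)=t$, and $f(t,y)=y-p+g(t)$, where $g(0)=0$ and

$$g(t)=-e^{1/t}\quad(t<0),\qquad g(t)=\exp\{-\exp(t^{-\alpha})\}\quad(t>0).$$

These scores are bounded, infinitely differentiable and strictly increasing on $\mathbb R$. For $0<t<1$ we have $\Lambda(t)=t^{-\alpha}$ and $\Lambda(-t)=\log(1/t)$. By (b), the rule is consistent exactly when $\alpha<1$. Each $\alpha\ge1$ is thus a counterexample to Sellke's conjecture.

For $\alpha=1$ and $s\ge1$ we have $\eta_+(s)=1/s$ and $\eta_-(s)=e^{-s}$. Using (2.7) and the choice $r=2\log s$ in (2.5), we find $v(s)=1/s+O(s^{-2}\log s)$. So when $M\equiv p$, the difference $x_n-(\log\log\log n)/\log2$ converges almost surely. The failure is a matter of principle, and is far too slow to be observed in an experiment.

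**Remark 2.** The two conditions in (c) are different. The functions $(2+\sin\log s)/s$ and $2/s$ decrease strictly to $0$. They are therefore $\eta_+(s)$ and $\eta_-(s)$, for large $s$, for some moderate rule with continuous scores. The estimate used in Remark 1 gives $v(s)=s^{-1}\sin\log s+O(s^{-2}\log s)$. Thus $D$ is bounded and has no limit, and the rule is consistent but not convergent.

Sufficiency requires us to exclude persistent oscillation, an incorrect finite limit, and escape to infinity. Corollary 1 deals with escape. Lemma 5 deals with oscillation, using a clock which counts only the visits to a fixed interval. Necessity comes from Theorem 1, because a curve with very flat tails can be coupled with $M\equiv p$.

**Lemma 5.** *Assume (1.1) and at least one of the following: (i) condition (1.2) holds; (ii) $D$ has a finite limit; (iii) $\int_0^\infty v_+<\infty$. Then almost surely there is no $a>\theta$ with*

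$$\liminf x_n<a<\limsup x_n. \tag{4.1}$$

**Proof of Lemma 5**

For each rational interval $[a,b']$, list the variables $U_n$ used at the successive times when $x_n\in[a,b']$. If the list is finite, continue it with further independent uniforms. The resulting sequence $U'_1,U'_2,\ldots$ is i.i.d. uniform (see the Appendix).

We discard a null set so that, for every such interval, $B'_i=I\{U'_i\le p\}$ is typical, and the strong law holds for $I\{U'_i\le p+\kappa\}$ for every rational $\kappa\in(0,1-p]$. The rest of the argument is pathwise.

Suppose that (4.1) holds. We may take $a$ rational. Write $\bar x=\limsup x_n$. Call $n$ an *entry time* if $x_n<a\le x_{n+1}$. There are infinitely many entry times, and at each of them

$$S^{(n)}(a)=S^{(n-1)}(a)+f(a-x_n,Y_n)>-1. \tag{4.2}$$

We claim that there are rationals $b<b'$ with $a<b<\bar x$, and a constant $c>0$, such that $\nu_n=\#\{i\le n:x_i\in[a,b']\}$ satisfies

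$$\nu_n\to\infty,\qquad S^{(n)}(b)-S^{(n)}(a)\ge c\nu_n. \tag{4.3}$$

If $\bar x<\infty$, take $c,\rho$ from Lemma 4 with $d=(\bar x-a)/2$. Any rationals with $a+d\le b<\bar x<b'\le b+\rho$ then satisfy (4.3).

If $\bar x=\infty$, take $c,\rho$ from Lemma 4 with $d=1$. Choose a rational $b\ge a+1$ so large that $[a,b]$ is visited more than $1/c$ times, and a rational $b'\in(b,b+\rho]$. Lemma 4 gives the inequality in (4.3). With (4.2), it shows that $S^{(n)}(b)>0$ at all late entry times. At those times $x_{n+1}\in[a,b]$, so $\nu_n\to\infty$. The claim is proved.

Now take a late entry time $n$, and let $m=\nu_n$. Follow the process for as long as its levels remain in $[a,b']$, and relabel these steps $m+1,m+2,\ldots,N$. They form a run over $B'$. By (4.2) and (4.3), the initial score of this run satisfies, in the new labels,

$$S^{(m)}(b)\ge cm-1\ge cm/2. \tag{4.4}$$

Fix $\delta>0$ with $b+3\delta<\min(b',\bar x)$. We show that, if $m$ is large, every level of the run is at most $b+3\delta$. This includes the level with label $N+1$, so the run can end only by falling below $a$. It will follow that $\bar x\le b+3\delta$, a contradiction.

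Under (i), there is a rational $\kappa>0$ with $M\ge p+\kappa$ on $[a,b']$. Let

$$V_k=\sum_{i\le k}(I\{U'_i\le p+\kappa\}-p).$$

Since $V_k/k\to\kappa$, we have $\inf_{k\ge m}(V_k-V_m)=o(m)$. By (4.4) and induction on $k$,

$$S^{(k)}(b)\ge cm/2+V_k-V_m>0$$

throughout the run. So every level is at most $b$.

Under (ii) let $z=D+R$, and under (iii) let $z(s)=\ell^{-1}\int_0^sv_++R(s)$. In either case $z$ is a bounded barrier with a finite limit. Put $C=b+2\delta-z(\infty)$. For large $m$,

$$b+\delta<C+z(s_k)<b+3\delta\qquad\text{for all }k\ge m.$$

Condition (3.7) follows from (4.4). Condition (3.6) follows from (4.4) and Lemma 2(a), used with $c/2$ and $\delta/\log8$. Lemma 3 gives the required bound. ∎

**Corollary 2.** *Under (1.1) and (1.2), the levels of any strict rule converge almost surely to one of $\theta$, $+\infty$, $-\infty$.*

**Proof of Corollary 2**

By Lemma 5 and reflection, $x_n$ has a limit $x\in[-\infty,\infty]$. Suppose that $\theta<x<\infty$. Then $M(x_n)\ge p+\kappa$ for some rational $\kappa>0$ and all large $n$. By the strong law, outside a null set,

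$$\liminf n^{-1}\sum_{i\le n}(Y_i-p)\ge\kappa.$$

Choose $\delta>0$ with $h(-2\delta)<\kappa/2$. Then $f(x-\delta-x_i,Y_i)\ge Y_i-p-\kappa/2$ for large $i$, so $S^{(n)}(x-\delta)\to\infty$. By (2.2) this contradicts $x_n\to x$. Reflection excludes $-\infty<x<\theta$. ∎

From now on $x_n^0$ denotes the sequence of levels obtained from the same $U_n$ when $M\equiv p$.

**Lemma 6.** *If $|x_n^0|\to\infty$ almost surely, then for each $\theta$ and $\varepsilon>0$ there is a continuous $M$ satisfying (1.1) and (1.2) with $P\{x_n=x_n^0\text{ for all }n\}\ge1-\varepsilon$.*

**Proof of Lemma 6**

For $j\ge1$ let $\varepsilon_j=2^{-j-2}\varepsilon$, and choose $n_j\ge1$ such that

$$P\{|x_n^0-\theta|<j\text{ for some }n>n_j\}\le\varepsilon_j.$$

Take a continuous $M$ with values in $(0,1)$ such that $M(x)-p$ has the sign of $x-\theta$ and

$$|M(x)-p|\le\varepsilon_j/n_j\qquad\text{when }j-1\le|x-\theta|<j.$$

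Then (1.1) and (1.2) hold.

Suppose that the responses in the two processes first differ at time $n$. Then $x_n=x_n^0$. Let $j$ satisfy $j-1\le|x_n^0-\theta|<j$. Either $n>n_j$, or else $n\le n_j$ and $|U_n-p|\le\varepsilon_j/n_j$. The probability that this happens for some $n$ and $j$ is at most $\sum_j3\varepsilon_j<\varepsilon$. ∎

**Proof of Theorem 2**

(a) Under (1.1), Lemma 5 and reflection show that $x_n$ has a limit in $[-\infty,\infty]$. Since $D$ is bounded, Corollary 1 excludes $+\infty$, and reflection excludes $-\infty$. If (1.2) also holds, Corollary 2 identifies the limit as $\theta$.

(c) Since $D$ is Lipschitz and $s_{n+1}-s_n\to0$, the sequence $D(s_n)$ has the same limit points as $D(s)$. The curve $M\equiv p$ satisfies (1.1). So if the rule is convergent, Theorem 1 shows that $D$ has a finite limit. The converse is (a).

Suppose that $\liminf|D(s)|<\infty$ and that (1.1) and (1.2) hold. By Corollary 1, if $x_n\to\infty$ had positive probability, then $D(s_n)$ would tend to $\infty$. Similarly $x_n\to-\infty$ has probability zero. Corollary 2 gives consistency.

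If instead $|D(s)|\to\infty$, then $|x_n^0|\to\infty$ almost surely by Theorem 1, and Lemma 6 supplies the asserted curve $M$.

(b) For $s>0$, the inequality $h(t)\le\exp(-e^s)$ is equivalent to $\Lambda(t)\ge s$. Compute the area of

$$\{(t,s)\in(0,1)\times(0,\infty):\Lambda(\mp t)<s\le\Lambda(\pm t)\}$$

in the two possible orders. This gives $J_\pm=\int_0^\infty(\eta_\pm-\eta_\mp)^+$. Hence, by (2.7),

$$J_\pm\le\int_0^\infty v_\pm\le2J_\pm. \tag{4.5}$$

If $J$ is finite, then $v$ is integrable and (a) applies.

If $J$ is infinite, we may assume by reflection that $J=-\infty$. By (4.5), $\int_0^\infty v_+<\infty$ and $D(s)\to-\infty$. The curve $M\equiv p$ satisfies (1.1) for every integer $\theta$. So Lemma 5, under (iii), shows that $x_n^0$ almost surely has a limit in $[-\infty,\infty]$.

It remains to show that this limit is infinite. Fix an integer $A\ge1$. Modify the rule by making $f(\cdot,y)$ constant on each of $(-\infty,-2A]$ and $[2A,\infty)$, and by continuing $S^{(0)}$ with slope $1$ outside $[-A,A]$. The new rule is strict and moderate and has the same drift function. By Theorem 1, its levels tend to $-\infty$ almost surely when $M\equiv p$.

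On the event that $|x_n^0|<A$ for all $n$, induction shows that the two rules have the same scores on $[-A,A]$ and the same levels. This event is therefore null for every $A$. Thus $|x_n^0|\to\infty$ almost surely. The rule is not convergent, and Lemma 6 shows that it is not consistent and supplies the asserted curve $M$. ∎

## 5. Response Curves for Which Every Strict Rule Finds the Root

Theorem 2 fixes the rule and lets the curve vary. We now fix a curve satisfying (1.1) and (1.2), and ask whether Sellke's conjecture holds for it. For $x\ge1$ let

$$\kappa_\pm(x)=\inf_{1\le u\le x}|M(\theta\pm u)-p|>0.$$

**Theorem 3.** *Let $M$ satisfy (1.1) and (1.2).*

*(a) Suppose that, for both choices of sign,*

$$\liminf_{x\to\infty}\frac1x\log^+\log^+\frac1{\kappa_\pm(x)}<\infty. \tag{5.1}$$

*Then $x_n\to\theta$ almost surely under every strict rule. In particular this holds whenever $M$ is nondecreasing.*

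*(b) Suppose that, for at least one choice of sign,*

$$\lim_{x\to\infty}\frac1x\log^+\log^+\frac1{|M(\theta\pm x)-p|}=\infty. \tag{5.2}$$

*Then for each $\varepsilon>0$ there is a strict moderate rule with $P\{|x_n|\to\infty\}\ge1-\varepsilon$.*

**Remark 3.** Suppose that $M$ is monotone near each of $\pm\infty$. Then for each sign, either $\kappa_\pm$ is bounded away from zero or $\kappa_\pm(x)=|M(\theta\pm x)-p|$ for large $x$. So exactly one of (a) and (b) applies, and (5.1) is necessary and sufficient for every strict rule to find $\theta$. Part (a) places no growth restriction on the rule.

**Proof of Theorem 3**

By translation we may take $\theta=0$.

(a) By Corollary 2 and reflection, it suffices to exclude $x_n\to\infty$. By (5.1) and the monotonicity of $\kappa_+$, there is a $K>0$ such that

$$\kappa_+(q)\ge c_q,\qquad\text{where }c_q=\exp(-e^{Kq}),$$

for infinitely many positive integers $q$. We consider only such $q$, and put

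$$V_n^q=\sum_{i\le n}(I\{U_i\le p+c_q\}-p).$$

Hoeffding's inequality gives $P\{V_n^q\le nc_q/2\}\le2\exp(-nc_q^2/2)$. The sum of these bounds over $n\ge c_q^{-3}$ is $O(c_q^{-2}e^{-1/(2c_q)})$, which is summable in $q$. Thus almost surely, for all large $q$,

$$V_n^q>c_q^{-2}/2\qquad\text{for every }n\ge c_q^{-3}. \tag{5.3}$$

Suppose that $x_n\to\infty$, and choose $m_1$ with $x_n\ge1$ for $n>m_1$. The later steps form a run over $B_i=I\{U_i\le p\}$. Applying Lemma 2(b) and then Lemma 2(a), with arbitrarily small $\delta$, gives $x_n=o(s_n)$. Consequently

$$\max\{x_n:n\le c_q^{-3}+1\}=o(q).$$

Take $q$ large. Since $V^q_{m_1}\le m_1$, (5.3) shows that the minimum of $V_n^q$ over $n\ge m_1$ is attained at some $m<c_q^{-3}$. Then $x_{m+1}<q$, so $S^{(m)}(q)>0$. Since $M\ge p+c_q$ on $[1,q]$, induction gives

$$S^{(n)}(q)\ge S^{(m)}(q)+V_n^q-V_m^q>0,\qquad x_{n+1}\le q,$$

for all $n\ge m$. This contradicts $x_n\to\infty$.

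If $M$ is nondecreasing, then $\kappa_\pm$ are positive constants, so (5.1) holds.

(b) By reflection, assume (5.2) with the plus sign. Define

$$\psi(x)=\sup_{u\ge x}|M(u)-p|,\qquad\xi(s)=\inf\{x\ge0:\psi(x)\le\exp(-2e^s)\}.$$

For each $K>0$ we have $\psi(x)\le\exp(-e^{Kx})$ for large $x$. Hence $\xi(s)=o(s)$. We can therefore choose a continuous, strictly decreasing bijection $\eta:\mathbb R\to(0,1)$ with

$$\eta(s)\ge\xi(s)/s+s^{-1/2}\qquad\text{for large }s.$$

Define $g(t)=t$ outside $(0,1)$, and $g(\eta(s))=\exp(-e^s)$ for $s\in\mathbb R$. The rule with $f(t,y)=y-p+g(t)$ and $S^{(0)}(t)=t$ is strict and moderate. It has $\eta_+=\eta$ and $\eta_-(s)=\exp(-e^s)$. By (2.7), $v\ge\eta-3\eta_-$, so

$$D(s)\ge s\eta(s)-O(1)\ge\xi(s)+\sqrt s-O(1).$$

By Theorem 1, almost surely $x_n^0>\xi(s_n)$, and hence $\psi(x_n^0)\le n^{-2}$, for all large $n$. Choose $n_1$ so that

$$P\{\psi(x_n^0)>n^{-2}\text{ for some }n>n_1\}\le\varepsilon/3,\qquad\sum_{n>n_1}2n^{-2}\le\varepsilon/3.$$

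The variables $x_1^0,\ldots,x_{n_1}^0$ take finitely many values. So there is a constant $A\ge0$ with $\psi(x_n^0+A)\le\varepsilon/(6n_1)$ for $n\le n_1$.

Now replace the initial score by $t-A$. When $M\equiv p$, the new rule has levels $x_n^0+A$. Under the given curve $M$ it has these same levels, unless $|U_n-p|\le\psi(x_n^0+A)$ for some $n$. By the choice of $n_1$ and $A$, that event has probability at most $\varepsilon$. Since $x_n^0\to\infty$ almost surely, the proof is complete. ∎

## Appendix

The following inequality is from Hoeffding (1963).

**Hoeffding's inequality.** If $Z_1,\ldots,Z_n$ are independent with values in $[0,1]$, then for $u>0$,

$$P\Big\{\Big|\sum_{i=1}^n(Z_i-EZ_i)\Big|\ge u\Big\}\le2\exp(-2u^2/n).$$

Lemma 5 uses the optional skipping theorem of Doob (1936), in a form which allows only finitely many terms to be selected.

**Optional skipping.** Let $U_1,U_2,\ldots,U_1^*,U_2^*,\ldots$ be independent uniform variables, and let $\mathcal F_n=\sigma(U_1,\ldots,U_n)$. Given events $A_n\in\mathcal F_{n-1}$, let $T_k$ be the $k$th index $n$ for which $A_n$ occurs, with $T_k=\infty$ if there is none. Put $U'_k=U_{T_k}$ if $T_k<\infty$, and $U'_k=U_k^*$ otherwise. Then $U'_1,U'_2,\ldots$ are independent and uniform.

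To verify this form, note that $\{T_k=n\}\in\mathcal F_{n-1}$, and that on this event $U'_1,\ldots,U'_{k-1}$ are determined by $U_1,\ldots,U_{n-1}$. Also $U_k^*$ is independent of $(T_k,U'_1,\ldots,U'_{k-1})$. Thus $U'_k$ is uniform given $(T_k,U'_1,\ldots,U'_{k-1})$.
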